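\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbb R}
\newcommand{\F}{\mathbb F_2}
\newcommand{\E}{\mathbb E}
\newcommand{\cN}{\mathcal N}
\newcommand{\eps}{\varepsilon_{\rm err}}
\newcommand{\Read}{\mathsf{Read}}
\newcommand{\Mean}{\mathsf{Mean}}
\DeclareMathOperator{\TV}{d_{TV}}
\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator{\ReLU}{ReLU}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\polylog}{polylog}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\leak}{leak}
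\DeclareMathOperator{\dec}{dec}
\DeclareMathOperator{\hid}{hid}

\title{Query Lower Bounds for Diffusion Sampling\\ with Small Score Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A diffusion sampler sees its target only through a score network. In dimension $d$, about $\sqrt d$ evaluations of a sufficiently accurate score are necessary and sufficient, but the known hard oracles are built from exponentially large random codebooks. Xun and Price asked whether the barrier survives when the oracle has to be a neural network of polynomial size.

We show that it does, with the optimal exponent. We construct ReLU networks of size $d^{1+o(1)}$ and polylogarithmic depth that estimate the scores of an isotropic target to error $d^{-\omega(1)}$, yet from which sampling takes $d^{1/2-o(1)}$ queries. The same number of sequential rounds is needed with polynomially many queries per round, even to sample only $\log^3 d$ prescribed coordinates. For larger networks, the bound survives arbitrary offline training that retains a number of bits proportional to the network size. All results are unconditional. The main tool is a code that releases $d^{1/2-o(1)}$ bits in a fixed order as Gaussian noise is removed, and whose posterior mean is cheap to compute at every noise level.
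\end{abstract}

\section{Introduction}

Diffusion models generate data by repeatedly evaluating a neural network that estimates the score of the noisy data distribution \cite{HJA20,SSK21}. The number of evaluations determines the cost of a sample, and its worst-case behavior is now understood for general oracles. Xun and Price \cite{XP26} proved that $\widetilde\Omega(\sqrt d)$ queries are necessary in dimension $d$. Two subsequent works gave samplers with $\widetilde O(\sqrt d)$ queries \cite{CCC26,WZ26}.

The oracle in the lower bound, however, is defined by a sum over exponentially many independent random points. A sampler in practice faces a network that fits in memory and is cheap to evaluate. A few-step sampler that works for every such network would be consistent with \cite{XP26}, and it would remove the barrier in every case that can be implemented. This is the first part of the third open problem in \cite{XP26}:
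\begin{quote}
\centering
\emph{Does the $\sqrt d$ barrier persist when the score estimate is a small neural network?}
\end{quote}

There are several reasons to suspect that it does not.
\begin{enumerate}
\item The known oracle decodes a random code at the noise level where decoding first becomes possible. A pseudorandom codebook would shorten its description, but would not supply an efficient decoder.
\item Efficient decoders exploit structure. That structure may also be visible at other noise levels, where it could guide the sampler to the informative one.
\item Samplers are tuned offline to the network they will use. In the known instance, $O(\log d)$ bits of such tuning already identify the informative level.
\end{enumerate}

\subsection{Our Results}

We prove that the barrier persists, up to a factor $d^{o(1)}$, for networks that are barely larger than their input.

For a law $\pi$ on $\R^d$ and $\sigma>0$, let $\pi_\sigma=\pi*\cN(0,\sigma^2I_d)$ and $s_{\pi,\sigma}=\nabla\log\pi_\sigma$. We use the model of \cite{XP26}, and also count rounds as in \cite{KW26}.

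\begin{definition}[Diffusion Sampling]
A diffusion sampling algorithm works in rounds. In each round it submits a batch of queries $(y,\sigma)$, chosen using its coins and all earlier answers, and receives the vectors $\widehat s_\sigma(y)$. It then outputs a point $\widehat X$. Its computation is unrestricted.
\end{definition}

The first two assumptions are those of \cite{XP26}. The third is the new restriction.

\begin{assumption}[Bounded plus noise]\label{ass:bounded}
For constants $R>0$ and $\gamma\in(0,R/2)$, we have $\pi=\pi_{\rm pre}*\cN(0,\gamma^2I_d)$ with $\pi_{\rm pre}$ supported on $[-R,R]^d$.
\end{assumption}

\begin{assumption}[$L^p$-accurate score]\label{ass:Lp}
For a constant $p\ge2$, a number $\eps\le1/\poly(d)$, and all $\sigma>0$,
\[
\E_{X\sim\pi_\sigma}\|\widehat s_\sigma(X)-s_{\pi,\sigma}(X)\|_2^p\le\eps^p/\sigma^p .
\]
\end{assumption}

\begin{assumption}[Small network]\label{ass:net}
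Each $\widehat s_\sigma$ is a feedforward ReLU network with $d^{1+o(1)}$ nonzero weights and depth $\polylog(d)$.
\end{assumption}

We call the number of nonzero weights the \emph{size}, and we allow skip connections. The following upper bound does not need Assumption~\ref{ass:net}.

\begin{theorem}[{\cite[Section~2.2]{WZ26}; see also \cite[Theorem~1.1]{CCC26}}]\label{thm:upper}
Under Assumptions~\ref{ass:bounded} and~\ref{ass:Lp} with $\eps\le d^{-1/4}$, some algorithm reaches TV error $0.01$ with $\widetilde O(\sqrt d)$ queries.
\end{theorem}

Our main theorem matches its exponent. It holds for every constant $p$ and every inverse-polynomial $\eps$, as do the three theorems after it.

\begin{theorem}[Main Theorem]\label{thm:main}
Under Assumptions~\ref{ass:bounded}--\ref{ass:net}, TV error below $0.99$ requires $d^{1/2-o(1)}$ queries. An algorithm allowed $\poly(d)$ queries still requires $d^{1/2-o(1)}$ rounds.
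\end{theorem}

We are not aware of an earlier polynomial lower bound under Assumptions~\ref{ass:bounded} and~\ref{ass:Lp} in which the oracle is a polynomial-size network. Our targets are exactly isotropic, so the statement about rounds also strengthens the $\widetilde\Omega(d^{1/3})$ bound of Kou and Wang \cite{KW26} for unrestricted oracles. Theorem~\ref{thm:formal} gives the formal version.

\paragraph{Local marginals.}
One might hope that few-step samplers fail only in ways that no small part of the sample reveals. This is the case for a large random codebook, whose low-dimensional marginals can be matched without any query. For our instance the failure is local.

\begin{theorem}[Local Lower Bound]\label{thm:local}
Theorem~\ref{thm:main} holds even if the TV error is measured only on one set of at most $\log^3d$ coordinates, fixed in advance and known to the algorithm.
\end{theorem}

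\paragraph{Offline training.}
Learned schedules, learned solvers and distilled students extract information from the network before sampling begins. We model the result as an advice string, which may depend arbitrarily on the target and on all the weights.

\begin{theorem}[Lower Bound with Advice]\label{thm:advice}
Let $P=d^c$ for a constant $c>1$. Suppose Assumptions~\ref{ass:bounded} and~\ref{ass:Lp} hold and each $\widehat s_\sigma$ is a ReLU network of size at most $P$ and depth $\polylog(d)$. An algorithm with $10^{-4}P$ bits of advice and $\poly(d)$ queries requires $d^{1/2-o(1)}$ rounds to reach TV error below $0.99$.
\end{theorem}

\paragraph{The true score as a network.}
Xun and Price also ask about requiring the true score to be a small network. Here we obtain a polynomial bound, but not the exponent $1/2$.

\begin{theorem}[Realizable True Score]\label{thm:true}
Theorem~\ref{thm:main} holds with $d^{1/3-o(1)}$ in place of $d^{1/2-o(1)}$ under the following further restriction. Each $s_{\pi,\sigma}$ is computed exactly by a network with $\exp$ and $\ln$ activations, and to error $d^{-\omega(1)}$ uniformly on $\R^d$ by a ReLU network, both of size $d^{1+o(1)}$ and depth $\polylog(d)$.
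\end{theorem}

\section{Proof Overview}

\subsection{Intuition on Hardness}

Suppose an encoder maps a string $z$ of $K$ bits to a random vertex of the hypercube, in such a way that lowering the noise releases the bits in order. At each noise level, some prefix of $z$ can be decoded, a short \emph{active window} of bits is partly visible, and all later bits are statistically invisible. Take the target to be the encoding of one secret string.

The score network can then act as a password check. It decodes the prefix from its input, compares it with $z$, and uses the active bits of $z$ only if the comparison succeeds. True noisy samples pass the check, so the estimate is accurate. A sampler that knows $j$ bits cannot pass at any level where the prefix is much longer than $j$, and at the other levels it learns little beyond bit $j$. It therefore needs about $K$ rounds. The problem is to make $K$ nearly $\sqrt d$ while keeping the posterior easy to compute.

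\paragraph{Warmup: noise as erasure.}
Pretend that the noise erases coordinates at random, and that the visible fraction grows with time. Split one bit among $n$ coordinates by threshold secret sharing. The number of visible shares fluctuates by $\sqrt n$, so the release time is fixed to within $1/\sqrt n$. Giving $K$ bits distinct release times costs $K^2$ coordinates per bit. This yields $K\approx d^{1/3}$.

\paragraph{Sharing coordinates gives $\sqrt d$.}
To do better, all bits must draw their timing from the same coordinates. Suppose a block releases its bits in consecutive groups of $m$, with the bits of a group appearing at nearly the same random moment. Take $L\approx m^2$ independent copies. While a given group is being released, the fraction of copies that have released it climbs from $0$ to $1$, with fluctuations $1/\sqrt L\approx1/m$. This fraction is a clock with $m$ distinguishable ticks.

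Use the $k$th bit of the group, across the $L$ copies, to hold shares whose threshold is the $k$th tick. The threshold only has to be accurate to about $m$ shares, so these shares can carry $m$ secret bits instead of one. Each old bit becomes a new group of $m$ bits, and the step can be repeated. It multiplies the length by about $m^2$ and the number of ordered bits by $m$. Hence $K\approx\sqrt d$.

\paragraph{Why the network is small.}
The factor graph of this code has many cycles. At a fixed noise level, however, almost every bit of every block is either decodable or invisible. Once the first kind is fixed and the second is averaged out, what remains is a tree with $o(\log d)$ bits per factor. Belief propagation on this tree costs $d^{1+o(1)}$.

\subsection{Proof Roadmap}

Theorems~\ref{thm:main} and~\ref{thm:local} follow from the next statement, since an algorithm with $T$ queries uses at most $T$ rounds.

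\begin{theorem}\label{thm:formal}
Fix $R>0$ and $\gamma\in(0,R/2)$. For all large $d$ there are a number
\[
T_d=d^{\,1/2-O(\log\log\log d/\log\log d)},
\]
disjoint sets of at most $\log^3d$ coordinates, called patches, that together cover $(1/2-o(1))d$ coordinates, and a distribution $\mathcal D$ over pairs $(\pi,\{\widehat s_\sigma\}_{\sigma>0})$, with the following properties.
\begin{enumerate}[(1)]
\item $\pi=\pi_{\rm pre}*\cN(0,\gamma^2I_d)$, where $\pi_{\rm pre}$ is the law of $R\,(-1)^x$ for $x$ uniform on an affine subspace of $\F^d$. The mean of $\pi$ is zero and its covariance is $(R^2+\gamma^2)I_d$.
\item For every constant $p\ge2$, Assumption~\ref{ass:Lp} holds with $\eps=d^{-\omega(1)}$.
\item Assumption~\ref{ass:net} holds.
\item Let $A$ be a constant, and let an algorithm make at most $d^A$ queries in at most $T_d$ rounds. With probability $1-d^{-\omega(1)}$ over $\mathcal D$, the marginals of $\widehat X$ and of $\pi$ on every patch are at TV distance $1-d^{-\omega(1)}$.
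\end{enumerate}
\end{theorem}

Gaussian noise is not erasure noise, and three points need proof:
\begin{enumerate}[(i)]
\item the release order survives each recursive step;
\item all but $o(\log d)$ bits of each block are decodable or invisible up to negligible error;
\item removing the invisible bits preserves the score, and a network can find the decodable ones.
\end{enumerate}

Appendix~\ref{app:code} defines the code, with random linear coset codes in place of secret sharing. Appendix~\ref{app:window} proves (i) and (ii). For (i), anti-concentration shows that neighboring bits of a group have mutual information within $o(1/m)$ of each other, so rates spaced $\Theta(1/m)$ apart are reached in order. We measure each level by its actual mutual information, which keeps errors from accumulating across levels. For (ii), minimum distance raises a small error probability to a power of order $m^2$ in each step, while distances between positions grow by a factor $m$. This maintains a Gaussian tail around the active window.

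Appendix~\ref{app:net} proves (iii). Appendix~\ref{app:main} adds the password check and completes the proof. Appendices~\ref{app:advice} and~\ref{app:true} prove Theorems~\ref{thm:advice} and~\ref{thm:true}.

\section{Related Work}

\subsection{Lower Bounds for Diffusion Sampling}

The bound of \cite{XP26} hides the size of one random codebook. It was refined to trade-offs with score accuracy in \cite{CCC26,WZ26} and adapted to discrete diffusion in \cite{CW26}. Kou and Wang \cite{KW26} place codebooks of increasing rate on disjoint blocks to obtain $\widetilde\Omega(d^{1/3})$ rounds. They also prove a linear round bound for boxes with exponentially different side lengths, which lie outside Assumption~\ref{ass:bounded}.

We take from \cite{XP26} the idea that an $L^p$-accurate oracle can withhold information at atypical points. We take from \cite{KW26} the idea of gating later information on earlier information, which builds on \cite{KUW88,AGR24}. Our warmup is essentially their count of blocks. The proof with advice is a compression argument in the style of \cite{GT00}.

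Montanari and Vu \cite{MV25} study targets that are easy to sample but whose scores appear hard to compute. In our instances both tasks are easy given the secret, and the obstacle is access through queries.

\subsection{Codes with Sharp Thresholds}

Our code combines Wyner's coset coding \cite{Wyn75} with generalized concatenation \cite{BZ74}. Its bit channels and successive decoder follow polar codes \cite{Ari09}, which were applied to wiretap channels in \cite{MV11}. The use of large random kernels to approach square-root scaling comes from \cite{FHMV21,GRY22}. Layered decoding with secrecy outside a bounded range is studied for broadcast channels in \cite{ZLL18}. The additional requirements here are that a single code has $d^{1/2-o(1)}$ ordered thresholds, and that its posterior mean is computable at all noise levels, including inside each transition. Implementing scores by unrolled message passing is an idea from \cite{MW23,Mei24}.

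\section{Applicability to Practical Algorithms}

\paragraph{Parameterizations.}
Denoisers, noise predictors and rectified-flow velocities are known affine transforms of the score \cite[Section~4]{XP26}. The conversion adds $O(d)$ weights, so our bounds apply to all of them.

\paragraph{Parallel and tuned samplers.}
Theorem~\ref{thm:main} covers ODE and SDE solvers of any order, adaptive step sizes, and parallel methods such as Picard iteration \cite{SBE23}. Theorem~\ref{thm:advice} also covers any draft model or distilled student \cite{SH22} described by at most $10^{-4}P$ bits, however it was trained. On our instances such a student cannot replace the teacher. It cannot reduce the number of sequential teacher calls below $d^{1/2-o(1)}$ either.

\paragraph{What is not covered.}
An algorithm that reads all the weights can find the secret and sample directly. We do not claim that gradient descent produces our networks, whose behavior away from the data is chosen adversarially. The $o(1)$ terms decay slowly, so the results do not predict step counts at present-day dimensions.

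\section{Conclusion}

Restricting the score oracle to shallow networks of nearly linear size does not lower the exponent of diffusion sampling. Neither does parallel querying, nor asking for only a small patch of the sample. For networks of any larger polynomial size, advice proportional to that size does not lower it. An explanation of few-step sampling must therefore use more than the accuracy and the size of the network. Three questions remain.
\begin{enumerate}
\item \textbf{Logarithmic factors.} Can $d^{1/2-o(1)}$ be improved to $\widetilde\Omega(\sqrt d)$ for polynomial-size networks?
\item \textbf{Realizable true scores.} Is the right exponent in Theorem~\ref{thm:true} equal to $1/3$, to $1/2$, or in between?
\item \textbf{Exact networks.} Does a polynomial bound hold when the oracle is a small network and also equals the true score everywhere?
\end{enumerate}

\begin{thebibliography}{FHMV21}
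\small
\bibitem[AGR24]{AGR24} N.~Anari, R.~Gao, and A.~Rubinstein. Parallel sampling via counting. STOC, 2024.
\bibitem[Ar\i09]{Ari09} E.~Ar\i kan. Channel polarization: A method for constructing capacity-achieving codes for symmetric binary-input memoryless channels. \emph{IEEE Trans. Inf. Theory}, 2009.
\bibitem[BZ74]{BZ74} E.~L. Blokh and V.~V. Zyablov. Coding of generalized concatenated codes. \emph{Probl. Peredachi Inf.}, 1974.
\bibitem[CCC+26]{CCC26} F.~Chen, S.~Chen, S.~Chewi, J.~Lu, L.~Wang, and M.~S. Zhang. Settling the query complexity of diffusion model sampling. arXiv:2612.31494.
\bibitem[CW26]{CW26} S.~Chen and L.~Wang. Parallelism, critical windows, and separations among diffusion language models. arXiv:2609.20539.
\bibitem[FHMV21]{FHMV21} A.~Fazeli, H.~Hassani, M.~Mondelli, and A.~Vardy. Binary linear codes with optimal scaling: Polar codes with large kernels. \emph{IEEE Trans. Inf. Theory}, 2021.
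\bibitem[GRY22]{GRY22} V.~Guruswami, A.~Riazanov, and M.~Ye. Ar\i kan meets Shannon: Polar codes with near-optimal convergence to channel capacity. \emph{IEEE Trans. Inf. Theory}, 2022.
\bibitem[GT00]{GT00} R.~Gennaro and L.~Trevisan. Lower bounds on the efficiency of generic cryptographic constructions. FOCS, 2000.
\bibitem[HJA20]{HJA20} J.~Ho, A.~Jain, and P.~Abbeel. Denoising diffusion probabilistic models. NeurIPS, 2020.
\bibitem[ILL89]{ILL89} R.~Impagliazzo, L.~Levin, and M.~Luby. Pseudo-random generation from one-way functions. STOC, 1989.
\bibitem[KUW88]{KUW88} R.~Karp, E.~Upfal, and A.~Wigderson. The complexity of parallel search. \emph{J. Comput. Syst. Sci.}, 1988.
\bibitem[KW26]{KW26} Y.~Kou and Y.~Wang. Lower bounds for parallel diffusion sampling. arXiv:2610.09166.
\bibitem[Mei24]{Mei24} S.~Mei. U-Nets as belief propagation: Efficient classification, denoising, and diffusion in generative hierarchical models. arXiv:2404.18444.
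\bibitem[MV11]{MV11} H.~Mahdavifar and A.~Vardy. Achieving the secrecy capacity of wiretap channels using polar codes. \emph{IEEE Trans. Inf. Theory}, 2011.
\bibitem[MV25]{MV25} A.~Montanari and V.~Vu. Computational bottlenecks for denoising diffusions. arXiv:2503.08028.
\bibitem[MW23]{MW23} S.~Mei and Y.~Wu. Deep networks as denoising algorithms: Sample-efficient learning of diffusion models in high-dimensional graphical models. arXiv:2309.11420.
\bibitem[SBE+23]{SBE23} A.~Shih, S.~Belkhale, S.~Ermon, D.~Sadigh, and N.~Anari. Parallel sampling of diffusion models. NeurIPS, 2023.
\bibitem[SH22]{SH22} T.~Salimans and J.~Ho. Progressive distillation for fast sampling of diffusion models. ICLR, 2022.
\bibitem[SSK+21]{SSK21} Y.~Song, J.~Sohl-Dickstein, D.~Kingma, A.~Kumar, S.~Ermon, and B.~Poole. Score-based generative modeling through stochastic differential equations. ICLR, 2021.
\bibitem[Ver18]{Ver18} R.~Vershynin. \emph{High-Dimensional Probability}. Cambridge University Press, 2018.
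\bibitem[Wyn75]{Wyn75} A.~D. Wyner. The wire-tap channel. \emph{Bell Syst. Tech. J.}, 1975.
\bibitem[WZ26]{WZ26} S.~Wang and X.~Zhang. Score accuracy and the query complexity of diffusion sampling. arXiv:2612.27482.
\bibitem[XP26]{XP26} Z.~Xun and E.~Price. Query lower bounds for diffusion sampling. arXiv:2604.10857.
\bibitem[Yar17]{Yar17} D.~Yarotsky. Error bounds for approximations with deep ReLU networks. \emph{Neural Networks}, 2017.
\bibitem[ZLL+18]{ZLL18} S.~Zou, Y.~Liang, L.~Lai, H.~V. Poor, and S.~Shamai. Degraded broadcast channel with secrecy outside a bounded range. \emph{IEEE Trans. Inf. Theory}, 2018.
\end{thebibliography}

\appendix

\section{Setup}\label{app:setup}

By rescaling, assume $R=1$ and $\gamma\in(0,1/2)$. Throughout, $d$ is sufficiently large and $\log$ has base two. We write $\Ent$ for Shannon entropy and $h_2$ for binary entropy. A quantity is \emph{negligible} if it is $d^{-\omega(1)}$, uniformly over noise levels and instances. Set
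\[
m=\lfloor(\log d)^{1/25}\rfloor,\qquad L=m^2\lceil\log m\rceil^4,\qquad w=m^{17},\qquad n_i=mL^i,\qquad N_i=m^{i+1}.
\]
Let $h$ be the largest integer with $n_h\le d/2$. Then $h\to\infty$ and $h\le\log d/(2\log m)$, and
\begin{equation}\label{eq:params}
2^{-(w/m^2)^2}\text{ is negligible},\qquad 2^{mLw}=d^{o(1)},\qquad m^h=d^{\,1/2-O(\log\log m/\log m)}.
\end{equation}

We index noise by the \emph{time} $t=1/(\gamma^2+\sigma^2)$, so the target corresponds to $t=\gamma^{-2}>4$. For $X\sim\nu$ supported on $[-1,1]^n$, the observation at time $t$ is $Y=X+t^{-1/2}Z$ with $Z$ standard Gaussian. Its denoiser is $D_\nu(y)=\E[X\mid Y=y]$. By Tweedie's formula the score of $Y$ is $t(D_\nu(y)-y)$, and $\partial_eD_{\nu,e}(y)=t\operatorname{Var}(X_e\mid Y=y)$ for each coordinate $e$.

Our estimates have the form $\widehat s_\sigma(y)=t(\widehat D(y)-y)$, with $\widehat D$ taking values in $[-1,1]^d$. Let $D$ be the denoiser of $\pi_{\rm pre}$. Since $\sigma^2t\le1$,
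\begin{equation}\label{eq:Lp}
\sigma^p\,\E\|\widehat s_\sigma-s_{\pi,\sigma}\|_2^p\le(4d/\gamma^2)^{(p-2)/2}\cdot t\,\E\|\widehat D-D\|_2^2 .
\end{equation}
It is therefore enough to make $t\,\E\|\widehat D-D\|_2^2$ negligible.

\begin{lemma}[Close laws have close denoisers]\label{lem:stein}
Let $\nu_1,\nu_2$ be supported on $[-1,1]^n$, and let $p_1,p_2$ be the densities of their observations at a time $t\le\gamma^{-2}$. Then
$t\,\E_{p_1}\|D_{\nu_1}-D_{\nu_2}\|_2^2\le C_\gamma\,n\sqrt{\TV(p_1,p_2)}$.
\end{lemma}

\begin{proof}
Fix a coordinate $e$. Put $g=D_{\nu_1,e}-D_{\nu_2,e}$ and $F=\partial_eg+g\,\partial_e\ln p_2$. Integration by parts gives $\int p_2F=0$ and $\int p_1F=-t\int p_1g^2$. We have $|g|\le2$, $|\partial_eg|\le t$ and $|\partial_e\ln p_2|\le t(1+|y_e|)$. So $F$ has second moment $O(t^2+t)$ under both densities. By Cauchy--Schwarz, $t\int p_1g^2=\int(p_2-p_1)F\le C_\gamma\sqrt{\TV(p_1,p_2)}$. Sum over $e$.
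\end{proof}

\begin{lemma}[Continuity of entropy]\label{lem:ent}
Let $B,B'$ be bits, and let $(B,T)$ and $(B',T')$ be at TV distance at most $\xi\le1/2$. Then $|\Ent(B\mid T)-\Ent(B'\mid T')|\le\xi+h_2(\xi)$.
\end{lemma}

\begin{proof}
Take a maximal coupling and let $E$ indicate disagreement. Then
$\Ent(B\mid T)\le h_2(\xi)+\Ent(B\mid T,E)\le h_2(\xi)+\xi+\Ent(B'\mid T',E)$.
The last term is at most $\Ent(B'\mid T')$. Exchange the roles of the two pairs.
\end{proof}

\begin{lemma}[Arithmetic with ReLUs]\label{lem:relu}
ReLU networks of size $\polylog(d)$ compute each of the following to error $2^{-\log^3d}$: the product $xy$ on $[0,1]^2$, the function $e^{\min(x,0)}$ on $\R$, and $\ln(e^x+e^y)$ on $\R^2$.
\end{lemma}

\begin{proof}
Multiplication on $[-1,1]^2$ can be computed to error $\xi$ with size $O(\log(2/\xi))$ \cite[Proposition~3]{Yar17}. By rescaling, size $\polylog(d)$ allows inputs of magnitude $2^{\polylog(d)}$ and error $2^{-\polylog(d)}$. For the exponential, clip $x$ to $[-\log^4d,0]$ and evaluate a Taylor polynomial of degree $O(\log^4d)$. For the last function, use $\ln(e^x+e^y)=\max(x,y)+\ln(1+e^{-|x-y|})$ and the Taylor series of $\ln$ about $3/2$. Maxima and clipping are computed exactly.
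\end{proof}

\section{The code}\label{app:code}

\paragraph{Kernels.}
For $k\in[m]$, put
\[
\theta_k=\frac14+\frac{k-1}{2m},\qquad f_k=L-m-\Bigl\lfloor\Bigl(\theta_k+\frac1{8m}\Bigr)L\Bigr\rfloor .
\]
Then $L/5\le f_k\le f_k+m\le4L/5$. For a matrix $H$, write $H_r$ for row $r$ and $H_{\le r}$ for the first $r$ rows. A \emph{kernel of type $k$} is a matrix $H\in\F^{(f_k+m)\times L}$ such that
\begin{enumerate}[label=(K\arabic*),leftmargin=3em]
\item $y^\top H$ has Hamming weight at least $L/100$ for every $y\ne0$;
\item every $v\ne0$ with $H_{\le f_k}v=0$ has Hamming weight at least $L/100$.
\end{enumerate}
At most $2^{0.09L}$ words have weight below $L/100$. By a union bound, a uniform matrix fails to be a kernel with probability at most $2\cdot2^{0.09L-L/5}\le2^{-L/10}$. A kernel has full row rank by (K1). It \emph{encodes} $u\in\F^m$ as a uniformly random solution $v\in\F^L$ of $Hv=(0^{f_k},u)$.

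\paragraph{Blocks.}
A \emph{block of level $i$} is a randomized map from $\F^{N_i}$ to $\F^{n_i}$. Its input positions are split into consecutive \emph{groups} of $m$. The type $k(j)\in[m]$ of position $j$ is its rank within its group.

A block of level $0$ is the identity on $\F^m$. A block of level $i+1$ consists of $L$ children, which are blocks of level $i$, and a kernel of type $k(j)$ for each $j\in[N_i]$. Its input has $N_i$ groups. It encodes the $j$th group with the $j$th kernel, independently for each $j$, and obtains words $v_1,\dots,v_{N_i}\in\F^L$. Child $c$ receives the input $(v_{1,c},\dots,v_{N_i,c})$. The children run independently, and their outputs are concatenated.

A block with output $x$ has signal $X=(-1)^x$, which we observe as in Appendix~\ref{app:setup}. In a \emph{random block}, all kernels in the whole tree are independent and uniform among the kernels of their types.

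\paragraph{Symmetry.}
Fix the kernels. A \emph{configuration} is a possible list of inputs to all blocks in the tree. Configurations form a linear space, and the encoder draws uniformly among those with the given root input. Fix a configuration with root input $u'$ and output $x'$. Add it to the random configuration, and multiply $Y$ coordinatewise by $(-1)^{x'}$. This turns the experiment with input $u$ into the experiment with input $u+u'$. We refer to this fact as \emph{symmetry}.

\section{The active window is narrow}\label{app:window}

\subsection{One kernel}

Let $W$ be a channel with one input bit and output laws $W_0,W_1$. Assume that it is \emph{symmetric}, meaning that an involution of the output space exchanges $W_0$ and $W_1$. For a uniform input, let $I(W)$ be the mutual information and $e(W)$ the optimal error probability.

Fix a type $k$ and write $\theta=\theta_k$ and $f=f_k$. Draw a uniform kernel $H$ of this type, a uniform $u\in\F^m$, and its encoding $v$. Send the coordinates of $v$ through independent copies of $W$, and call the result $O$. Define three quantities.
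\begin{itemize}
\item $\dec(W)$ is the probability that $v$ is not the unique most likely word in $\{v':H_{\le f}v'=0\}$.
\item $\hid(W)$ is the TV distance, averaged over $H$, between the law of $O$ given $(H,u)$ and the law of $O$ when $v$ is uniform on $\F^L$.
\item $\widetilde I_l(W)=1-\Ent(u_l\mid H,O,u_{<l})$ for $l\in[m]$.
\end{itemize}
Since $W$ is symmetric, for each $H$ the decoding error does not depend on $v$, and the TV distance does not depend on $u$.

\begin{lemma}[Kernel estimates]\label{lem:kernel}
For all large $m$ and every symmetric $W$, the following hold.
\begin{enumerate}[(a)]
\item If $I(W)\ge\theta+\frac1{4m}$, then $\dec(W)\le m^{-6}$. If $I(W)\le\theta$, then $\hid(W)\le m^{-6}$.
\item Let $x\le m^{-2}$. If $e(W)\le x$, then $\dec(W)\le x^{5m^2}$. If $\TV(W_0,W_1)\le x$, then $\hid(W)\le x^{5m^2}$.
\item If $I(W)\in[\frac14,\frac34]$, then $|\widetilde I_{l+1}(W)-\widetilde I_l(W)|\le\frac1{10m}$ for all $l<m$.
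\end{enumerate}
\end{lemma}

\begin{proof}
For (b), the Bhattacharyya coefficient satisfies $\int\sqrt{W_0W_1}\le2\sqrt{e(W)}$. By (K2) and a union bound, $\dec(W)\le2^L(2\sqrt x)^{L/100}\le x^{L/400}$.

For the second claim, take $v$ uniform on $\F^L$ and let $\xi_c=\E[(-1)^{v_c}\mid O_c]$. These variables are independent and centered, with $\E\xi_c^2\le\E|\xi_c|=\TV(W_0,W_1)$. Conditioning on $Hv$ multiplies the law of $O$ by the density $\sum_y\pm\prod_{c:y_c=1}\xi_c$, where $y$ ranges over the row space of $H$. The terms are orthogonal, and the term $y=0$ equals $1$. By (K1), $\hid(W)\le(2^Lx^{L/100})^{1/2}\le x^{L/400}$. Since $L/400\ge5m^2$, this proves (b).

For (a) and (c), we again take $v$ uniform on $\F^L$, reveal $H_{\le f}v$, and let $u$ be the remaining bits of $Hv$. This is equivalent to the original experiment because $W$ is symmetric. We also replace $H$ by a uniform matrix independent of $(v,O)$. This changes the average of any $[0,1]$-valued function of $H$ by at most $2^{-L/10}$.

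Let $P$ be the posterior of $v$ given $O$, and let $S=-\log P(v)$. Then $S$ is a sum of $L$ i.i.d.\ nonnegative terms $S_c$, with mean $1-I(W)$ and $\Pr[S_c\ge s]\le2^{1-s}$. Given a row index $r$ and $\lambda>0$, call a word $v'$ \emph{heavy} if $P(v')\ge2^{-r+\lambda}$ and \emph{light} if $P(v')\le2^{-r-\lambda}$. There are at most $2^{r-\lambda}$ heavy words, so
\begin{equation}\label{eq:heavy}
\Pr[\,H_{<r}v'=H_{<r}v\text{ for some heavy }v'\ne v\,]\le2^{1-\lambda}.
\end{equation}
Let $P^\circ$ be the restriction of $P$ to light words. For every $O$ we have the leftover hash bound \cite{ILL89}
\begin{equation}\label{eq:light}
\E_H\sum_{s\in\F^r}\bigl|P^\circ\{v':H_{\le r}v'=s\}-2^{-r}P^\circ(\F^L)\bigr|\le2^{-\lambda/2}.
\end{equation}
Indeed, by Cauchy--Schwarz and Parseval, the square of the sum is at most
$\sum_{y\ne0}\bigl(\sum_{v'}P^\circ(v')(-1)^{y^\top H_{\le r}v'}\bigr)^2$.
Each of these $2^r-1$ terms has mean $\sum_{v'}P^\circ(v')^2\le2^{-r-\lambda}$.

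For (a), take $\lambda=L/(20m)$. Bernstein's inequality \cite[Theorem~2.8.1]{Ver18} gives
$\Pr[|S-\E S|\ge\lambda]\le2e^{-cL/m^2}=m^{-\omega(1)}$.
If $I(W)\ge\theta+\frac1{4m}$, then $\E S\le f+m-L/(8m)\le f-2\lambda$. With $r=f+1$, the word $v$ is heavy except with probability $m^{-\omega(1)}$, and \eqref{eq:heavy} bounds $\dec(W)$. If $I(W)\le\theta$, then $\E S\ge f+m+2\lambda$. With $r=f+m$, the word $v$ is light except with probability $m^{-\omega(1)}$. By \eqref{eq:light}, replacing $Hv$ by an independent uniform string changes the law of $(H,O,Hv)$ by $m^{-\omega(1)}$. For $H$ of full rank, this change is the distance in the definition of $\hid(W)$.

For (c), take $\lambda=4\log m$ and $r=f+l$. Put $T=(H,O,H_{<r}v)$ and $g_r=\Ent(H_rv\mid T)$, so that $|1-\widetilde I_l(W)-g_r|\le2^{-L/10}$. Let $G$ be the event that some heavy $v'$ has $H_{<r}v'=H_{<r}v$. It is determined by $T$, and it holds whenever $v$ is heavy. On $G$, predict $H_rv$ by $H_rv'$. By \eqref{eq:heavy} and Fano's inequality,
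\[
g_r\le\Ent(\mathbf 1_G\,H_rv\mid T)+\Pr[G^c]\le h_2(2^{1-\lambda})+\Pr[S>r-\lambda].
\]
For the other direction, condition also on whether $v$ is light. Using $h_2(\frac{1+x}2)\ge1-|x|$ and \eqref{eq:light},
\[
g_r\ge\Pr[v\text{ light}]-\E\bigl|\E[(-1)^{H_rv}\mathbf 1_{v\text{ light}}\mid T]\bigr|\ge\Pr[S\ge r+\lambda]-2^{-\lambda/2}.
\]
Thus $|g_{r+1}-g_r|\le\Pr[|S-r|\le\lambda+1]+O(m^{-2})$.

Since $I(W)\le3/4$, Fano's inequality gives $e(W)\ge0.04$. Whenever the optimal guess of $v_c$ is wrong, $S_c\ge1\ge\E S_c+1/4$. So the variance of $S_c$ is bounded below, and its third moment is bounded above, by absolute constants. The Berry--Esseen theorem gives $\Pr[|S-r|\le\lambda+1]=O(\lambda/\sqrt L)=O(1/(m\log m))$. This proves (c).
\end{proof}

\subsection{All levels}

Give a random block of level $i$ a uniform input $U$. Let $O_t$ consist of all its kernels and its observation at time $t$. Define
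\begin{align*}
I_j(t)&=1-\Ent(U_j\mid O_t,U_{<j}),\\
\err_j(t)&=\text{the optimal error probability for estimating $U_{\le j}$ from $O_t$},\\
\leak_j(t)&=\TV\bigl(\mathrm{Law}(O_t\mid U=u),\ \mathrm{Law}(O_t\mid U_{\le j}=u_{\le j})\bigr).
\end{align*}
By symmetry, $\leak_j$ does not depend on $u$. An earlier observation can be simulated from a later one, so $I_j$ and $\leak_j$ are nondecreasing in $t$ and $\err_j$ is nonincreasing. By Lemma~\ref{lem:ent}, $I_j$ is continuous. Put
\[
\delta(\Delta)=m^{-3}\,2^{-(\Delta/m^2)^2}.
\]

\begin{proposition}[Ordered release]\label{prop:order}
For every level $i$ there are times $0<\alpha_1<\beta_1<\alpha_2<\dots<\beta_{N_i}<4$ such that:
\begin{enumerate}[(a)]
\item $I_j(\alpha_j)=\theta_{k(j)}$ and $I_j(\beta_j)=\theta_{k(j)}+\frac1{4m}$;
\item for integers $\Delta\ge m$ and $j\in[N_i]$, we have $\err_j(\beta_{j+\Delta})\le\delta(\Delta)$ if $j+\Delta\le N_i$, and $\leak_{j-1}(\alpha_{j-\Delta})\le\delta(\Delta)$ if $j-\Delta\ge1$;
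\item the intervals $[\alpha,\beta]$ of the $j$th group at level $i+1$ lie inside the interval $[\alpha_j,\beta_j]$ of level $i$.
\end{enumerate}
\end{proposition}

\begin{proof}
At level $0$ all the functions $I_j$ coincide. They tend to $0$ as $t\to0$. At $t=4$ the sign of the observation is wrong with probability below $0.023$, so $I_j(4)\ge1-h_2(0.023)>3/4$. Continuity gives (a), and (b) is vacuous.

Assume (a) and (b) at level $i$, and use primes for level $i+1$. Let $W_{j,t}$ be the channel that maps a bit $x$ to $O_t$ for a random level-$i$ block with input $(0^{j-1},x,\text{uniform bits})$. By symmetry this channel is symmetric, and any other known prefix gives an equivalent channel. Hence its mutual information is $I_j(t)$, its error probability is at most $\err_j(t)$, and its two output laws are within $2\leak_{j-1}(t)$ in TV. We apply Lemma~\ref{lem:kernel} to it with type $k(j)$.

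\emph{Decoding early words.}
Decode $v_1,v_2,\dots$ in order. For $v_c$, use maximum likelihood for $W_{c,t}$, with the earlier decisions as prefixes. The later words are not uniform, but this does not affect the error probability. Indeed, by symmetry, when the prefix is correct, a child's likelihood ratio in favor of its true $c$th bit has the same law for every input. The children are also independent given their inputs. Therefore $v_1,\dots,v_j$ are recovered except with probability
\[
E_j(t):=\sum_{c\le j}\dec(W_{c,t}),\qquad\text{and so}\qquad \err'_{jm}(t)\le E_j(t).
\]

\emph{Hiding late words.}
Fix the input, and replace $v_{N_i},v_{N_i-1},\dots,v_j$ by uniform words, in this order. When $v_c$ is replaced, the later words are already uniform and we may condition on the earlier ones. The children then act as $L$ independent copies of $W_{c,t}$. So the law of $(O'_t,v_1,\dots,v_{j-1})$ changes in total by at most
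\[
F_j(t):=\sum_{c\ge j}\hid(W_{c,t}).
\]
The final law depends only on the first $(j-1)m$ input bits. Hence $\leak'_l(t)\le2F_j(t)$ for all $l\ge(j-1)m$.

\emph{Bounding the sums.}
For an integer $g\ge0$, put $\Gamma(g)=17m^{-5}2^{-4g^2/m^2}$. We claim that
\begin{equation}\label{eq:sums}
E_j(t)\le\Gamma(g)\ \text{ if }t\ge\beta_{j+g},\qquad\qquad F_j(t)\le\Gamma(g)\ \text{ if }t\le\alpha_{j-g}.
\end{equation}
Index the terms by the distance $\Delta\ge g$ of $c$ from $j+g$ or $j-g$, respectively. By (a) and Lemma~\ref{lem:kernel}(a), the terms with $\Delta<m$ sum to at most $m^{-5}$. They occur only if $g<m$, and then $2^{-4g^2/m^2}\ge1/16$. By (b) and Lemma~\ref{lem:kernel}(b), a term with $\Delta\ge m$ is at most
\[
(2\delta(\Delta))^{5m^2}\le m^{-10}\,2^{-5\Delta^2/m^2}.
\]
Since $\sum_{\Delta\ge0}2^{-\Delta^2/m^2}\le3m$, these terms sum to at most $3m^{-9}2^{-4g^2/m^2}$. This proves \eqref{eq:sums}.

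\emph{The new intervals.}
Fix a group $j$, and write $I'_{(l)}$ for $I'_{(j-1)m+l}$. By \eqref{eq:sums} with $g=0$, this group is hidden at time $\alpha_j$ and decodable at time $\beta_j$, up to error $O(m^{-5})$. Lemma~\ref{lem:ent} gives $I'_{(l)}(\alpha_j)<1/4$ and $I'_{(l)}(\beta_j)>3/4$. So we can choose $\alpha'_{(l)}<\beta'_{(l)}$ in $(\alpha_j,\beta_j)$ at which $I'_{(l)}$ equals $\theta_l$ and $\theta_l+\frac1{4m}$. This gives (a) and (c).

To see that these intervals are ordered, let $t\in[\alpha_j,\beta_j]$. Both $E_{j-1}(t)$ and $F_{j+1}(t)$ are at most $\Gamma(0)$, with empty sums equal to zero. In the entropy defining $I'_{(l)}(t)$, first add $v_1,\dots,v_{j-1}$ to the conditioning. These words equal a function of $O'_t$ except with probability $\Gamma(0)$. Then replace the words after $v_j$ by uniform ones. The result is the experiment of Lemma~\ref{lem:kernel}, so two applications of Lemma~\ref{lem:ent} give
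\[
|I'_{(l)}(t)-\widetilde I_l(W_{j,t})|\le m^{-4}.
\]
Since $I_j(t)\in[\frac14,\frac34]$, Lemma~\ref{lem:kernel}(c) yields $|I'_{(l+1)}(t)-I'_{(l)}(t)|<\frac1{4m}$. In particular,
\[
I'_{(l+1)}(\beta'_{(l)})<\theta_l+\frac1{2m}=\theta_{l+1}=I'_{(l+1)}(\alpha'_{(l+1)}).
\]
Monotonicity gives $\beta'_{(l)}<\alpha'_{(l+1)}$.

\emph{The new tails.}
Let $j'$ lie in group $j$, let $\Delta\ge m$, and put $g=\lfloor\Delta/m\rfloor-1$. Position $j'+\Delta$, if it exists, lies in group $j+g+1$ or later, so $\beta'_{j'+\Delta}\ge\beta_{j+g}$. Likewise $\alpha'_{j'-\Delta}\le\alpha_{j-g}$. By \eqref{eq:sums}, both quantities in (b) are at most $2\Gamma(g)$. Finally $\Delta<m(g+2)$ implies $(\Delta/m^2)^2\le4g^2/m^2+1$. Hence
$2\Gamma(g)\le68m^{-5}2^{-(\Delta/m^2)^2}\le\delta(\Delta)$.
\end{proof}

For a time $t$, let $J_i$ be the number of level-$i$ positions $j$ with $\beta_j\le t$. Define
\[
a_i=\max(0,J_i-w),\qquad b_i=\min(N_i,J_i+w+1).
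\]
Positions up to $a_i$ are \emph{settled}, and positions in $(a_i,b_i]$ are \emph{active}. Both endpoints are nondecreasing in $t$. At level $0$ all positions are active. Part (c) gives $mJ_{i-1}\le J_i\le m(J_{i-1}+1)$ and $m^iJ_0\le J_i\le m^i(J_0+1)$. The first of these implies
\begin{equation}\label{eq:nest}
ma_{i-1}\le a_i\le b_i\le mb_{i-1}.
\end{equation}

For a block $B$ with fixed kernels, define $\err^B_j$ and $\leak^B_j$ as before. They are monotone in $t$, and their averages over the kernels are $\err_j$ and $\leak_j$.

\begin{corollary}[A narrow active window]\label{cor:fix}
The kernels of a level-$h$ block can be fixed so that, for every block $B$ of every level $i$ in its tree and every $t>0$, both $\err^B_{a_i}(t)$ and $\leak^B_{b_i}(t)$ are negligible.
\end{corollary}

\begin{proof}
Sum $\err^B_j(\beta_{j+w})$ and $\leak^B_{j-1}(\alpha_{j-w})$ over all blocks and all positions for which they are defined. There are at most $2d$ terms, each of mean at most $\delta(w)$. Fix kernels for which the sum is at most $2d\,\delta(w)$, which is negligible by \eqref{eq:params}. If $a_i>0$, then $t\ge\beta_{a_i+w}$. If $b_i<N_i$, then $t<\alpha_{J_i+2}=\alpha_{b_i+1-w}$. Monotonicity covers these cases, and otherwise the quantity in question is zero.
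\end{proof}

We keep these kernels from now on. They may be made public.

\section{Computing the denoiser with a small network}\label{app:net}

\begin{proposition}[Score networks]\label{prop:net}
Take any block in the tree, with output length $n$, and a time $t\le\gamma^{-2}$ at which its active window is $(a,b]$. There are ReLU networks
\[
\Read_t:\R^n\to[0,1]^a,\qquad \Mean_t:\R^n\times\R^{b-a}\to[-1,1]^n,
\]
of size $n\,d^{o(1)}$ and depth $\polylog(d)$, with the following properties. Let the input $U$ have any law, let $Y$ be the observation at time $t$, and let $D$ be its denoiser.
\begin{enumerate}[(a)]
\item $\Read_t(Y)=U_{\le a}$ except with negligible probability.
\item Let $\rho:[0,1]^a\to\R^{b-a}$. Suppose that, given $U_{\le a}$, the signs $(-1)^{U_j}$ for $a<j\le b$ are independent, with mean vector $\rho(U_{\le a})\in\{-1,0,1\}^{b-a}$. Then
\[
t\,\E\bigl\|\Mean_t\bigl(Y,\rho(\Read_t(Y))\bigr)-D(Y)\bigr\|_2^2\quad\text{is negligible.}
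\]
\end{enumerate}
\end{proposition}

The two networks do not depend on the law of $U$. That law enters only through the second argument of $\Mean_t$, which we call the \emph{hint}.

\begin{proof}
\emph{Pruning.}
In the \emph{pruned encoder}, every block of level $i$ overwrites its input bits beyond $b_i$ with fresh uniform bits before encoding. Make this change one block at a time, from the root downward. When $B$ is changed its descendants are still unchanged, so the law of its observation $Y_B$ given its input moves by $\leak^B_{b_i}(t)$. Given that input, $Y_B$ is independent of the rest of $Y$. By Corollary~\ref{cor:fix}, the true and pruned laws of $Y$ are at negligible TV distance for every root input. The same holds for each subtree. By Lemma~\ref{lem:stein} and the boundedness of denoisers, it suffices to prove (a) and (b) for the pruned encoder and its denoiser. Symmetry still holds after pruning.

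\emph{A tree of active bits.}
Let $\zeta_B$ and $x_B$ be the settled and active input bits of $B$. Suppose $B$ has level $i\ge1$. Using \eqref{eq:nest}, split $\zeta_B$ into its first $ma_{i-1}$ bits and a remainder $\phi_B$.

The settled bits of the children form the words $v_j$ with $j\le a_{i-1}$. These words encode the first part of $\zeta_B$, which can be read off from them by parities. The active bits $\vec x=(x_1,\dots,x_L)$ of the children form the words with $a_{i-1}<j\le b_{i-1}$. These words encode $\phi_B$, $x_B$ and fresh uniform bits, using independent randomness. Call their conditional law $\kappa_B(\vec x\mid\phi_B,x_B)$. All later words are overwritten. The table $\kappa_B$ has $2^{O(Lw)}$ entries.

It follows that, given $Y=y$ and the list $\zeta$ of all settled bits, the active bits have law proportional to
\begin{equation}\label{eq:tree}
\Pr[x_{\rm root}\mid\zeta_{\rm root}]\prod_{B\text{ not a leaf}}\kappa_B(\vec x\mid\phi_B,x_B)\prod_{B\text{ a leaf}}\exp\bigl(t\langle y_B,(-1)^{x_B}\rangle\bigr).
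\end{equation}
Define messages $M_B(x)=\exp(t\langle y_B,(-1)^x\rangle)$ at the leaves. For a block with children $B_1,\dots,B_L$, put
\begin{equation}\label{eq:up}
\overline M_B(\phi,x)=\sum_{\vec x}\kappa_B(\vec x\mid\phi,x)\prod_{c=1}^LM_{B_c}(x_c),\qquad M_B(x)=\overline M_B(\phi_B,x).
\end{equation}
Under \eqref{eq:tree}, the root has law proportional to $\Pr[x\mid\zeta_{\rm root}]M_{\rm root}(x)$. Given $x_B=x$, the children of $B$ have law
\begin{equation}\label{eq:down}
\kappa_B(\vec x\mid\phi_B,x)\prod_cM_{B_c}(x_c)\big/M_B(x).
\end{equation}
One upward and one downward pass therefore give the leaf marginals, and with them $\E[X\mid Y,\zeta]$.

\emph{Finding the settled bits.}
Let $\Pi_B(\phi)$ be the probability vector proportional to $\sum_x\overline M_B(\phi,x)$. If the input of $B$ is uniform, $\Pi_B$ is the posterior of $\phi_B$ given $Y_B$ and the settled bits of the strict descendants of $B$. By Corollary~\ref{cor:fix} and the pruning bound, $\phi_B$ can be estimated from $Y_B$ alone with negligible error. So
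\[
\E[1-\Pi_B(\phi_B)]=\E\Bigl[1-\sum_\phi\Pi_B(\phi)^2\Bigr]\le2\,\E\bigl[1-\max_\phi\Pi_B(\phi)\bigr]
\]
is negligible. By symmetry, $\Pi_B(\phi_B)$ has the same law for every input of $B$. Hence, for any law of $U$, the event
\[
\mathcal G=\bigl\{\Pi_B(\phi_B)\ge0.9\text{ for all non-leaves }B,\ \text{ and }\ t\|Y\|_1\le d^2\bigr\}
\]
fails with negligible probability. On $\mathcal G$, the upward pass finds each $\phi_B$ as the maximizer of $\Pi_B$, just before \eqref{eq:up} needs it. It recovers the rest of $\zeta_B$ from the children by parities. This defines $\Read_t$, and the downward pass defines $\Mean_t$.

\emph{Implementation.}
Store the natural logarithms of the messages, which lie in $[-d^2,d^2]$ on $\mathcal G$. Omit the zero entries of $\kappa_B$. Sums in \eqref{eq:up} are balanced trees of the operation $\ln(e^x+e^y)$. Each entry of $\Pi_B$ and of \eqref{eq:down} is the exponential of a nonpositive affine combination of such sums. Marginals are sums of products of numbers in $[0,1]$. Lemma~\ref{lem:relu} supplies all these operations.

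Let $\chi_\phi$ be $3\Pi_B(\phi)-1$ clipped to $[0,1]$. On $\mathcal G$ it is exactly the indicator of $\phi=\phi_B$, even when $\Pi_B$ has a small numerical error. A value $V_\phi\in[-C,C]$ that depends on $\phi_B$ is computed for every $\phi$ and then selected by
\[
\sum_\phi\ReLU\bigl(V_\phi+C-2C(1-\chi_\phi)\bigr)-C .
\]
A parity of at most $L$ bits is a piecewise linear function of their sum, and is computed exactly with size $O(L)$. At the root, $\Pr[x\mid\zeta_{\rm root}]$ is uniform on the subcube specified by the hint $\rho$. We impose it by subtracting $d^3\sum_j\ReLU(-\rho_j(-1)^{x_j})$ from $\ln M_{\rm root}(x)$ before normalizing. This leaves mass at most $e^{-d}$ outside the subcube. Finally, we clip all probabilities and outputs to their ranges.

There are $O(h)$ stages, and on $\mathcal G$ each multiplies the largest numerical error by at most $d$. The total error is at most $d^{O(h)}2^{-\log^3d}$, which is negligible. The depth is $\polylog(d)$. A block of level $i$ uses $2^{O(Lw)}\polylog(d)+O(N_iL)$ weights, so the total size is $n\,d^{o(1)}$ by \eqref{eq:params}.

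This proves (a). It also shows that $\Mean_t(Y,\rho(\Read_t(Y)))$ is negligibly far from $\E[X\mid Y,\zeta]$ in $L^2$. Being a function of $Y$, it is at least as close to $\E[X\mid Y]$, by Jensen's inequality. This proves (b).
\end{proof}

\section{From ordered release to sampling lower bounds}\label{app:main}

\subsection{The target--oracle family}

The signal $X\sim\pi_{\rm pre}$ has three independent parts.
\begin{itemize}
\item The \emph{main block} is the level-$h$ block with a fixed input $z\in\F^{N_h}$, the \emph{password}.
\item There are $\lfloor d/(2n_{26})\rfloor$ \emph{patches}, each a copy of one level-$26$ block from the tree. Patch $q$ has a fixed input $z^q\in\F^{N_{26}}$ whose first $3m^{26}$ bits are zero. Its other bits are its \emph{secret}. Note that $n_{26}=m^{53+o(1)}\le\log^3d$.
\item The remaining coordinates are independent uniform signs.
\end{itemize}
Under $\mathcal D$, the password and all secrets are independent and uniform.

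At time $t$, define the gate
\[
G(y)=\ReLU\bigl(1-2\,\|\Read_t(y_{\rm main})-z_{\le a_h}\|_1\bigr).
\]
It is nonzero only if rounding $\Read_t(y_{\rm main})$ gives $z_{\le a_h}$. On the main block and on each patch, $\widehat D$ applies the corresponding network $\Mean_t$, with the hints
\[
G(y)\,(-1)^{z_{(a_h,b_h]}}\qquad\text{and}\qquad G(y)\,(-1)^{z^q_{(a_{26},b_{26}]}},
\]
respectively. On the remaining coordinates it computes $\tanh(ty_e)$ to negligible error using Lemma~\ref{lem:relu}, clipped to $[-1,1]$. The oracle is $\widehat s_\sigma(y)=t(\widehat D(y)-y)$. It depends on the instance only through the hints.

\subsection{Proof of Theorem~\ref{thm:formal}}

For a fixed input, the output of a block is uniform on an affine subspace. By (K1), any two coordinates of an encoded word are independent uniform bits. Given the inputs of the level-$1$ blocks, their words are independent. So the coordinates of $X$ are pairwise independent uniform signs, which proves (1).

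By Proposition~\ref{prop:net}(a), a true noisy sample has $G=1$ except with negligible probability. In that case all hints are correct. Proposition~\ref{prop:net}(b), the boundedness of $\widehat D$, and \eqref{eq:Lp} give (2). The size and depth bounds in the proposition give (3).

For (4), put $\Lambda=\lceil\log^2d\rceil\ge2w+1$ and $T_d=\lfloor m^h/(2\Lambda)\rfloor$. This has the stated order by \eqref{eq:params}. Run the algorithm, with the same coins, against the following simulated oracle. In round $r\le T_d$, a query with $a_h<(2r-1)\Lambda$ receives its true answer. Every other query is answered with $G$ set to zero.

A query of the first kind has $b_h\le2r\Lambda$. It also has $J_h<m^h+w<2m^h$. Hence $J_0\le1$, and so $b_{26}\le2m^{26}+w+1\le3m^{26}$. Its answer therefore uses no patch secret. By induction, the simulated transcript after round $r$ depends only on the coins and on $z_{\le2r\Lambda}$.

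Consider a query of the second kind in round $r$ of the simulated run. It is determined by the coins and $z_{\le2(r-1)\Lambda}$. Its true gate is nonzero only if it predicts the next $\Lambda$ password bits, which has probability at most $2^{-\Lambda}$. The real and simulated runs agree until this first happens. So their outputs differ with probability at most $d^A2^{-\Lambda}$.

At the target time $t=\gamma^{-2}>4$ we have $a_{26}=N_{26}-w$. Let $S_q$ be the set of points $y$ for which $\Read_t$, applied to patch $q$ of $y$, returns $z^q_{\le N_{26}-w}$. Membership in $S_q$ depends only on that patch, and $1-\pi(S_q)$ is negligible. The string $z^q_{\le N_{26}-w}$ contains at least $m^{26}$ secret bits, and the simulated output is independent of them. Thus
\[
\E_{\mathcal D}\sum_q\Pr[\widehat X\in S_q]\le d\,\bigl(2^{-m^{26}}+d^A2^{-\Lambda}\bigr)=:\eta,
\]
which is negligible. By Markov's inequality, with probability at least $1-\sqrt\eta$ over $\mathcal D$, every term of the sum is at most $\sqrt\eta$. This proves (4). \qed

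\section{An extension to algorithms with advice}\label{app:advice}

\begin{proof}[Proof of Theorem~\ref{thm:advice}]
Advice could store one password, so we use many. Choose a power of two $M$ with $P/4<MN_h\le P/2$. Put $K=N_h-\log M-3w-1=(1-o(1))N_h$. For each label $\lambda\in\F^{\log M}$, draw an independent uniform $z^\lambda\in\F^K$, and set
\[
u^\lambda=(\lambda,\ 0^{2w+1},\ z^\lambda,\ 0^w).
\]
The signal is the level-$h$ encoding of $u^\lambda$ for a uniform $\lambda$, padded with uniform signs.

\emph{The oracle.}
Let $(a,b]$ be the active window at level $h$. If $a<\log M$, the active bits are uniform label bits and zeros, so the hint is a public constant. Otherwise the settled bits determine the label, and we use the hint
\[
\sum_\lambda\ReLU\bigl(1-2\|\Read_t(y_{\rm main})-u^\lambda_{\le a}\|_1\bigr)\,(-1)^{u^\lambda_{(a,b]}}.
\]
Say that a query \emph{opens} $\lambda$ if the ReLU in term $\lambda$ is nonzero. Proposition~\ref{prop:net} and \eqref{eq:Lp} give Assumption~\ref{ass:Lp}. Each $\ell_1$ distance is affine on $[0,1]^a$, so each label costs $N_h+O(w)$ weights. The total size is at most $(1/2+o(1))P+d^{1+o(1)}\le P$.

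\emph{A successful sampler finds many passwords.}
Fix the advice string, and let the algorithm make at most $d^A$ queries in $T$ rounds. Run $M$ independent copies side by side. An output $y$ \emph{hits} $\lambda$ if $\Read_{\gamma^{-2}}(y_{\rm main})=u^\lambda_{\le N_h-w}$. Let $p_\lambda$ be the probability that one copy hits $\lambda$.

Suppose the TV error on the instance is below $0.99$. By Proposition~\ref{prop:net}(a), $\sum_\lambda\min(p_\lambda,1/M)\ge0.009$. The expected number of labels hit is then at least
$(1-1/e)\sum_\lambda\min(Mp_\lambda,1)\ge0.005M$.
So with probability at least $0.004$, at least $s:=\lceil M/1000\rceil$ labels are hit.

\emph{Finding many passwords compresses them.}
Fix the coins as well. If at least $s$ labels are hit, describe the instance by:
\begin{enumerate}[(i)]
\item a set $\mathcal S$ of $s$ labels that are hit, and the passwords of all other labels;
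\item for each $\lambda\in\mathcal S$ and each round, the index of a query with the largest $t$ among those opening $\lambda$ in that round, together with $u^\lambda_{(a,b]}$ for its window, or a flag if there is none;
\item for each $\lambda\in\mathcal S$, the index of an output that hits it.
\end{enumerate}
This description lets us replay the run, one round at a time. Rounding $\Read_t$ on the query named in (ii) gives $u^\lambda_{\le a}$, so we know $u^\lambda_{\le b}$. This determines term $\lambda$ of the hint for all queries of that round with time at most $t$. For queries with larger time the term is zero. At the end, (iii) reveals the passwords of $\mathcal S$.

The description has at most $M+(M-s)K+s(T+1)\,C\log d$ bits, where $C=C(A,c)$. If $T+1\le K/(20C\log d)$, this is at most $MK-0.9sK$. Over the instance and the coins, at least $s$ labels are therefore hit with probability at most $2^{-0.9sK}$.

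Thus a fixed advice string gives TV error below $0.99$ on at most a fraction $250\cdot2^{-0.9sK}$ of instances. Since $0.9sK\ge2\cdot10^{-4}P$, a union bound over advice strings shows that, on all but an $o(1)$ fraction of instances, none succeeds. Finally, $K/\log d=d^{1/2-o(1)}$.
\end{proof}

\section{A realizable true score}\label{app:true}

\begin{proof}[Proof of Theorem~\ref{thm:true}]
We change the code so that different bits never share coordinates. A block of level $i+1$ now has $mL$ children, divided into $m$ bundles of $L$. Let $x$ be the $l$th bit of group $j$. The block encodes $(x,0^{m-1})$ with a separate kernel of type $k(j)$, and sends the word to position $j$ of the children in bundle $l$. Now $n_i=m(mL)^i$ and $N_i=m^{i+1}$. Taking $h$ largest with $n_h\le d/2$ gives $m^h=d^{1/3-o(1)}$. By induction, each input bit is encoded independently on its own coordinates, along its own $L$-ary tree.

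Proposition~\ref{prop:order} holds for this code. The decoding and hiding steps apply to each bundle, so $\Gamma$ is replaced by $m\Gamma$. The tail bound survives because $68m^{-4}\le m^{-3}$. The $m$ bits of a group now have independent, identically distributed encodings. Their functions $I'_{(l)}$ therefore coincide, and the ordering step is immediate.

Corollary~\ref{cor:fix} follows as before. So does Proposition~\ref{prop:net}, where the tables now have $2^{O(mLw)}=d^{o(1)}$ entries. Appendix~\ref{app:main} applies without further change, except that patches have size at most $\log^4d$. It gives a lower bound of $\lfloor m^h/(2\Lambda)\rfloor=d^{1/3-o(1)}$ rounds.

It remains to compute the true score. For fixed inputs, the posterior at any $y$ is a product of tree models, with one bit per node and factors on $L+1$ bits. Recursions \eqref{eq:up} and \eqref{eq:down} give its marginals exactly, with no pruning and no settled bits, using $2^{O(L)}$ operations per node. By (K1), every node other than a root takes both values with positive probability. Both passes can therefore be carried out on logarithms. They use only affine maps and the operation $\ln(e^x+e^y)$, followed by exponentials of nonpositive numbers at the leaves. The padding coordinates are handled by the same operations.

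This is an exact network with $\exp$ and $\ln$ activations, of size $d^{1+o(1)}$ and depth $\polylog(d)$. Lemma~\ref{lem:relu} approximates both nonlinear operations uniformly on their whole domains. Each of the $O(h)$ stages multiplies the error by at most $d$. The resulting ReLU network has negligible error on all of $\R^d$.
\end{proof}

\end{document}
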